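# JET: Joint Entropic Tilting and the Trade-off Between Sparsity and Uniform Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The no-free-lunch theorem of Xu, Caramanis and Mannor says that learners which discard redundant features are not uniformly stable. It does not say how stable a learner with a budget of $s$ features can be. We answer this question for distribution-free learning over the $\ell_1$ ball in $\mathbb R^d$ from $n$ examples. At fixed accuracy and for $s\le d/4$, the best uniform stability of a deterministic learner is $1/\sqrt{sn}+1/n$, up to logarithmic factors. When $d\ge 3s^2$, the lower bound also holds for arbitrary nonlinear predictors. A random seed removes the trade-off, even when sparsity and stability are required for every seed and every data set. Our method, named JET, fits an ensemble of randomly tilted predictors in one convex program and averages them. For smooth losses it reaches any excess risk $\epsilon$ down to the statistical rate with $\tilde O(1/\epsilon)$ features and stability $\tilde O(1/(\epsilon n))$. Each of these two bounds is optimal up to logarithms even if the other requirement is dropped.

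## I. Introduction

Two properties are often requested of a high-dimensional learner: its predictor should use few features, and no single example should move it much. Formally, a sample $S$ consists of $n$ i.i.d. examples $(x_i,y_i)\in[-1,1]^d\times[-1,1]$ from an unknown law $P$. The learner competes with the unit $\ell_1$ ball $B$, as the constrained Lasso [1] does:

$$\min_{w\in B}\ R_S(w),\qquad R_S(w)=\frac1n\sum_{i=1}^n\ell(\langle w,x_i\rangle,y_i). \tag{1}$$

The learner is $\beta$-uniformly stable if replacing one example changes every prediction by at most $\beta$. Worst-case stability of this kind underlies the generalization bounds of [2]–[4].

Each property is well understood in isolation. For smooth losses, Maurey sampling and greedy selection reach excess risk $\epsilon$ with $O(1/\epsilon)$ features [5], [6]. Entropy regularization reaches it with stability $O(\log d/(\epsilon n))$, but spreads its weight over all features [2]. See [7] for stable first-order methods.

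Whether they can be combined is less clear. Xu, Caramanis and Mannor [8] proved, under structural assumptions, that an algorithm which discards one of two identical features has stability bounded away from zero. This covers the Lasso, and they concluded that sparsity and stability must be traded against each other. Their theorem has no feature budget, so it leaves the form of the trade-off open.

The known remedies give only partial answers. The elastic net [9] keeps all copies of a selected feature, so it meets no budget. Ensembling stabilizes arbitrary learners [10]–[12]. In particular, the average of $K$ sparse fits on disjoint blocks is $2/K$-stable, but its support can be $K$ times larger. At fixed accuracy this gives $\beta\approx1/s$, the best distribution-free guarantee that we are aware of. One may instead ask for stability only on average over the algorithm's coins [10], [13], which private Frank–Wolfe provides together with sparsity [14]. For fixed coins, however, the output still jumps whenever a selected feature changes.

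The main contributions of this paper are the following. *(i)* We propose JET (**J**oint **E**ntropic **T**ilting), which has near-optimal sparsity and near-optimal uniform stability for every value of its seed. *(ii)* We give a deterministic variation with stability $\tilde O(1/\sqrt{sn}+1/n)$ at fixed accuracy. *(iii)* We prove a matching lower bound for all deterministic learners, with no structural assumptions, and extend it to nonlinear predictors. *(iv)* We show that a seeded learner which beats this lower bound must pay for confidence with features.

The table compares the guarantees at fixed accuracy, omitting logarithms.

| Learner | Features | Uniform stability |
|---|---|---|
| Entropy regularization | $d$ | $1/n$ |
| Average of sparse fits | $s\le n$ | $1/s$ |
| Deterministic, this paper | $s\le d/4$ | $1/\sqrt{sn}+1/n$ (optimal) |
| Seeded, this paper | $s$ | $1/n$ (optimal) |

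Several ingredients have precedents. Liu, Chin and Tran [15] fit several predictors in one convex program before averaging them; they couple the predictors through a row-sparsity penalty, whereas we couple them through the loss. Exponential perturbations and the use of their lack of memory come from Kalai and Vempala [16], and random feature penalties appear in the randomized Lasso [17]. Topological obstructions are classical in nonlinear approximation [18] and have been used for replicability [19], [20]. Extracting random bits from pairs of observations goes back to von Neumann [21].

Section II describes the two methods and Section III collects the tools. Section IV states the results and Section V proves them. Auxiliary lemmas are proved in the Appendix.

## II. Proposed Method: JET

Throughout, the loss $\ell(t,y)$ is bounded and convex in $t\in[-1,1]$. Its derivative in $t$ is bounded by $1$ in absolute value and is $H$-Lipschitz, with $H\ge1$. The *squared loss* is $(t-y)^2/4$. We write $R_P$ for the population risk, and $c,C$ for positive absolute constants.

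Let $L=\lceil\log_2(2d)\rceil$ and $D=2^L$. Let $A$ be a $d\times D$ matrix whose columns list the signed unit vectors, some possibly repeated. Then $A$ maps the simplex $\Delta_D$ onto $B$, and it increases neither $\ell_1$ norms nor support sizes. Put

$$F_S(\mu)=R_S(A\mu),\qquad \Omega(\mu)=\sum_j\mu_j\ln\mu_j\in[-\ln D,0].$$

Let $\operatorname{tail}_r(w)$ be the $\ell_1$ distance from $w$ to the set of $r$-sparse vectors. Define

$$T_r(w)_i=\operatorname{sign}(w_i)\big(|w_i|-\operatorname{tail}_r(w)/r\big)_+ .$$

### A. JET

Given $\epsilon,\delta\in(0,1)$, set

$$\Lambda=1+\ln(2D),\quad \sigma=\frac{\epsilon}{6\Lambda},\quad \alpha=\frac1{\ln(164/\epsilon)},\quad \lambda=\frac{\alpha\sigma}2,\quad p=\Big\lceil\ln\frac2\delta\Big\rceil,\quad K=\Big\lceil\frac{8Hp}{\sigma}\Big\rceil .$$

The method has three steps. First, draw the seed: vectors $\xi_1,\dots,\xi_K\in\mathbb R^D$ with independent standard exponential entries. Second, writing $\bar\mu=\frac1K\sum_k\mu_k$, solve the strictly convex program

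$$\min_{\mu_1,\dots,\mu_K\in\Delta_D}\ F_S(\bar\mu)+\frac1K\sum_{k=1}^K\big[\lambda\Omega(\mu_k)-\sigma\langle\xi_k,\mu_k\rangle\big]. \tag{2}$$

Third, threshold the average:

$$\text{JET:}\qquad w_S=T_{41K}(A\bar\mu). \tag{3}$$

### B. Deterministic Variation

This variation rounds a dense solution along a tree. Identify the $D$ coordinates with the leaves of a binary tree of depth $L$. For a positive $\mu\in\Delta_D$ and an internal node $v$, let $\pi_v$ be the share of the $\mu$-mass below $v$ that lies below its left child.

Fix phases $u=(u_1,\dots,u_L)$ on the circle $\mathbb R/\mathbb Z$, and put unit mass at the root. Each node $v$ on level $l$ passes the fraction

$$2L\cdot\operatorname{length}\Big(\big[u_l,u_l+\tfrac1{2L}\big)\cap[0,\pi_v)\Big) \tag{4}$$

of its mass to the left, and the rest to the right. Call the resulting leaf distribution $\nu(\mu,u)$.

Given $\epsilon\le1/10$ and a budget $s$, let $K=\lfloor(s-1)/16\rfloor$ and $b=\lfloor n/(4KL)\rfloor$. Let $M$ be the largest multiple of $2L$ with $M^2\le2\epsilon b/\ln n$. Let $S_1$ consist of the first $n_1=\lfloor n/2\rfloor$ examples.

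1. **Fit.** Let $\mu$ minimize $F_{S_1}+(\epsilon/L)\Omega$ over $\Delta_D$.
2. **Read off phases.** Arrange the remaining examples by position into $KL$ groups of $b$ disjoint pairs. In group $(k,l)$, count the pairs whose first member is lexicographically smaller than the second. Let $u_{k,l}$ be this count divided by $M$, modulo $1$.
3. **Round.** Put $\bar\nu=\frac1K\sum_k\nu(\mu,u_k)$ and $\hat w=T_{8K}(A\bar\nu)$.
4. **Handle a dominant example.** Let $f$ be the relative frequency of a most common example in $S_1$. Let $w^\circ$ minimize the loss on that example over $B$, using only a coordinate where its $|x_i|$ is largest. Break ties by a fixed rule. Let $\psi$ be $0$ for $f\le1-4\epsilon$, be $1$ for $f\ge1-2\epsilon$, and be linear in $f$ in between. Output $(1-\psi)\hat w+\psi w^\circ$.

### C. Intuitive Explanation

The entropy in (2) makes the average stable whatever the tilts are. The tilts are stronger than the entropy, so each member of the ensemble concentrates on a few features. The other members might undo this through the shared loss. However, one member can move the gradient by only $O(H/K)$, which is less than its tilt. The final thresholding enforces the budget on every input, and is Lipschitz.

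Without a seed, ties between redundant features must be broken by sampling noise. Each of $s$ choices can use $n/s$ examples. One example then moves one choice by about $\sqrt{s/n}$, and that choice has weight $1/s$. This gives the rate $1/\sqrt{sn}$.

## III. Preliminaries

### A. Sparsity, Stability and Accuracy

**Definition 1.** A learner maps a sample $S$ to a function $h_S$ on $[-1,1]^d$. It is:

- *$s$-sparse* if every $h_S$ depends on at most $s$ coordinates;
- *$\beta$-stable* if $\sup_x|h_S(x)-h_{S'}(x)|\le\beta$ whenever $S$ and $S'$ differ in one position;
- *$\epsilon$-accurate* if $\mathbb E R_P(h_S)\le\min_BR_P+\epsilon$ for every $P$.

A *seeded* learner also receives a random seed independent of $S$. Its sparsity and stability must hold for every seed. Only its accuracy is averaged over the seed.

For a *linear* learner, $h_S=\langle w_S,\cdot\rangle$, and stability means $\|w_S-w_{S'}\|_1\le\beta$. Since the loss is $1$-Lipschitz on $[-1,1]$, our upper bounds imply the usual stability of the loss. For the squared loss, $t=\ell(t,-1)-\ell(t,1)$, so our lower bounds transfer to it within a factor of $2$.

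### B. Known Results

The Rademacher bound for the $\ell_1$ ball [22, Ch. 26] states that

$$\mathbb E\sup_{w\in B}\big(R_P(w)-R_S(w)\big)\le\epsilon_n:=2\sqrt{2\ln(2d)/n}. \tag{5}$$

Hence a learner with outputs in $B$ and expected excess empirical risk at most $\epsilon$ is $(\epsilon+\epsilon_n)$-accurate.

The Efron–Stein inequality [23] states that $\operatorname{Var}f(S)\le\frac12\sum_j\mathbb E(f(S)-f(S^j))^2$, where $S^j$ has its $j$th example redrawn.

Freedman's inequality [24] concerns a martingale with increments bounded by $\beta$ and total conditional variance at most $v$. It deviates from its mean by at least $a$ with probability at most $2\exp(-a^2/(2v+2\beta a/3))$.

The KKM lemma [25] concerns closed sets $C_1,\dots,C_m\subseteq\Delta_m$. If each face with vertex set $I$ is covered by $\bigcup_{i\in I}C_i$, then all the $C_i$ have a common point.

### C. Auxiliary Lemmas

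**Lemma 2 (Thresholding).** The vector $T_r(w)$ is $2r$-sparse and satisfies $\|T_r(w)\|_1\le\|w\|_1$. Moreover,

$$\|T_r(w)-w\|_1\le2\operatorname{tail}_r(w),\qquad \|T_r(w)-T_r(w')\|_1\le5\|w-w'\|_1 .$$

**Lemma 3 (Few near-winners).** Let $z=a+\xi$, where $a$ is fixed and $\xi$ has independent standard exponential entries. Then $\mathbb E\sum_j\exp(-2(\max_lz_l-z_j))\le2$.

**Lemma 4 (Trimmed sums).** Let $N_1,\dots,N_K\ge0$ and $p\le K$. Suppose that $\mathbb E\prod_{k\in I}N_k\le a^p$ whenever $|I|=p$. Let $W$ be the sum of the $N_k$ after the $p-1$ largest are deleted. Then $\mathbb P\{W>eaK\}\le e^{-p}$.

**Lemma 5 (Tree rounding).** Let $M$ be a positive multiple of $2L$.

*(i)* If $u$ is uniform on $\{0,\frac1M,\dots,\frac{M-1}M\}^L$, then $\mathbb E\nu(\mu,u)=\mu$ and $\mathbb E\|\nu(\mu,u)\|_0\le e$.

*(ii)* Moving one phase by $1/M$ moves $\nu$ by at most $4L/M$ in $\ell_1$.

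*(iii)* If $\mu\propto e^\theta$ and $\mu'\propto e^{\theta'}$, then $\|\nu(\mu,u)-\nu(\mu',u)\|_1\le2L^2\|\theta-\theta'\|_\infty$.

**Lemma 6 (Equalization).** Let $\mathcal T=\{t\in[0,1]^m:\max_it_i=1\}$. Let $v:\mathcal T\to\mathbb R_+^m\setminus\{0\}$ be continuous, with $v_i(t)=0$ whenever $t_i=0$. Then $v_1(t)=\dots=v_m(t)$ for some $t$.

## IV. Theoretical Results

### A. Guarantee for JET

**Theorem 7.** For every seed, JET has outputs in $B$ and is $s$-sparse and $\beta$-stable, where

$$s=82K\le\frac{CH\ln(2d)\ln(2/\delta)}{\epsilon},\qquad \beta=\frac{120\,\Lambda\ln(164/\epsilon)}{\epsilon n}.$$

For every sample $S$, with probability at least $1-\delta$ over the seed,

$$R_S(w_S)\le\min_BR_S+\epsilon .$$

In particular, JET is $(\epsilon+2\delta+\epsilon_n)$-accurate.

Taking $\epsilon=\delta=\epsilon_n$ gives excess risk $O(\sqrt{\log(2d)/n})$ with $\tilde O(\sqrt n)$ features and stability $\tilde O(1/\sqrt n)$. A nonsmooth convex $1$-Lipschitz loss can be replaced by its Moreau envelope, which has $H=1/\epsilon$ and lies within $\epsilon/2$ of it. The budget then becomes $\tilde O(1/\epsilon^2)$, and the stability is unchanged.

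### B. Guarantee for the Deterministic Variation

**Theorem 8.** Let $\epsilon\le1/10$. For a sufficiently large constant $C$, suppose that

$$\frac{C\,(H+\ln(1/\epsilon))}{\epsilon}\le s\le\frac{\epsilon n}{CL^3\ln n}.$$

Then the learner of Section II-B is $s$-sparse, $(10\epsilon+2\epsilon_n)$-accurate and $\beta$-stable, with

$$\beta=O\left(\sqrt{\frac{L^3\ln n}{\epsilon sn}}+\frac{\sqrt H\,L^{7/2}}{\epsilon^{3/2}n}\right).$$

### C. Lower Bounds

All lower bounds concern the squared loss. The first records the two separate costs. Its arguments are standard; see [6] for sparsity.

**Proposition 9.** Consider an $\epsilon$-accurate learner, seeded or not, with $\epsilon\le1/64$. If it is $\beta$-stable, then $\beta\ge1/(64\epsilon n)$. If it is $s$-sparse and $d\ge2s$, then $s\ge1/(16\epsilon)$.

Both guarantees of Theorem 7 are therefore optimal up to logarithms. Deterministic learners face a further, joint cost.

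**Theorem 10 (Sparsity–stability trade-off).** Let a deterministic learner be $s$-sparse, $\beta$-stable and $\epsilon$-accurate, with $\epsilon\le1/64$.

*(i)* If it is linear and $d\ge4s$, then $\beta\ge1/(46\sqrt{\epsilon sn})$.

*(ii)* If its predictors are arbitrary and $d\ge3s^2$, then $\beta\ge c/\sqrt{\epsilon sn}$.

We now combine the bounds. Let $\beta_{\rm det}$ and $\beta_{\rm seed}$ be the best stability of an $s$-sparse, $\epsilon$-accurate linear learner of each kind. Suppose that $\epsilon\le1/64$, that $s\le d/4$, and that $\epsilon s$ and $\epsilon^2n$ exceed a suitable polylogarithm of $dn$. Then

$$\beta_{\rm seed}=\tilde\Theta\Big(\frac1{\epsilon n}\Big),\qquad\text{and}\qquad \beta_{\rm det}=\tilde\Theta\Big(\frac1{\sqrt{\epsilon sn}}\Big)\ \text{ for } s\le\epsilon^2n. \tag{6}$$

Here we rescale $\epsilon$ by a constant. If $s$ exceeds the range of Theorem 8, we use the largest budget in that range. For fixed $\epsilon$, the same argument gives $\beta_{\rm det}=\tilde\Theta(1/\sqrt{sn}+1/n)$ without the restriction $s\le\epsilon^2n$.

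Finally, the budget in Theorem 7 has to grow with the confidence.

**Proposition 11 (Cost of confidence).** Let a seeded linear learner have outputs in $B$ and be $s$-sparse and $\beta$-stable. Suppose that $d\ge4s$ and $32sn\beta^2<1$. Then some $P$ with $\min_BR_P=0$ satisfies

$$\mathbb P\{R_P(w_S)\ge\tfrac1{128}\}\ge\tfrac1{128}(16sn\beta+6)^{-4s}.$$

## V. Proofs of Main Theoretical Results

### A. Sensitivity of the Joint Program

This subsection holds for any $K$, any $\lambda>0$ and any tilts. Let $g=\nabla F_S(\bar\mu)$ at the solution of (2). By first-order optimality, each $\mu_k$ minimizes $\langle g-\sigma\xi_k,\cdot\rangle+\lambda\Omega$. Therefore

$$\mu_{k,j}\propto\exp\big((\sigma\xi_{k,j}-g_j)/\lambda\big). \tag{7}$$

Suppose that $\mu_k$ and $\mu_k'$ have the form (7), with the same tilt and with vectors $g$ and $g'$. Pinsker's inequality gives

$$-\langle\mu_k-\mu_k',g-g'\rangle=\lambda\langle\mu_k-\mu_k',\ln\mu_k-\ln\mu_k'\rangle\ge\lambda\|\mu_k-\mu_k'\|_1^2. \tag{8}$$

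Next take any $\mu,\mu'\in\Delta_D$. Let $t_i,t_i'$ be their predictions on example $i$, and put $a_i=\ell'(t_i,y_i)-\ell'(t_i',y_i)$. Since $\ell'$ is nondecreasing and $H$-Lipschitz, $a_i(t_i-t_i')\ge a_i^2/H$. Each coordinate of $\nabla F_S(\mu)-\nabla F_S(\mu')$ is at most $\frac1n\sum_i|a_i|$ in absolute value. Hence

$$\langle\mu-\mu',\nabla F_S(\mu)-\nabla F_S(\mu')\rangle\ge\frac1H\|\nabla F_S(\mu)-\nabla F_S(\mu')\|_\infty^2. \tag{9}$$

Now let $S'$ differ from $S$ in one example, and let primes denote its solution. Then $\|\nabla F_S-\nabla F_{S'}\|_\infty\le2/n$ everywhere. Put $\rho=\|\bar\mu-\bar\mu'\|_1$ and $G=\|\nabla F_S(\bar\mu)-\nabla F_S(\bar\mu')\|_\infty$. Averaging (8) over $k$, and using Jensen's inequality and (9), we obtain

$$\lambda\rho^2+G^2/H\le2\rho/n .$$

Since $2\rho/n-\lambda\rho^2\le1/(\lambda n^2)$, it follows that

$$\|\bar\mu-\bar\mu'\|_1\le\frac2{\lambda n},\qquad \|g-g'\|_\infty\le\frac{2+\sqrt{H/\lambda}}n. \tag{10}$$

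### B. Proof of Theorem 7

By Lemma 2 and (10), the output lies in $B$, has at most $82K$ nonzero entries, and is $10/(\lambda n)$-stable for every seed. This is the stated value of $\beta$. It remains to prove accuracy for a fixed sample $S$.

*Step 1: a few members barely affect the gradient.* Fix $I\subseteq[K]$ with $|I|=p$. Freeze the members in $I$ at the uniform distribution, and minimize (2) over the others. Call the solution $(\mu_k^I)$ and its gradient $g^I$. Then $g^I$ does not depend on $(\xi_k)_{k\in I}$.

For $k\notin I$, both $\mu_k$ and $\mu_k^I$ have the form (7). So (8) gives $\langle\mu_k-\mu_k^I,g-g^I\rangle\le0$. By (9),

$$\frac1H\|g-g^I\|_\infty^2\le\frac1K\sum_{k\in I}\langle\mu_k-\mu_k^I,g-g^I\rangle\le\frac{2p}K\|g-g^I\|_\infty .$$

Therefore $\|g-g^I\|_\infty\le2Hp/K\le\sigma/4$.

*Step 2: the members are concentrated.* Let $N_k=\sum_j\mu_{k,j}^\alpha$. For $k\in I$, write $z=\xi_k-g/\sigma$ and $z^I=\xi_k-g^I/\sigma$. Since $\alpha\sigma/\lambda=2$, equation (7) and Step 1 give

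$$N_k\le\sum_je^{-2(\max_lz_l-z_j)}\le e\sum_je^{-2(\max_lz^I_l-z^I_j)} .$$

Given the tilts outside $I$, the right-hand sides are independent over $k\in I$. Lemma 3 yields $\mathbb E\prod_{k\in I}N_k\le(2e)^p$. By Lemma 4, the trimmed sum satisfies $W\le2e^2K$ with probability at least $1-e^{-p}$.

*Step 3: the average is nearly sparse.* Work on this event, and put $r=41K$, so that $r\ge eW$. Let $\zeta$ be the sum of $\mu_k/K$ over the members counted in $W$. Since $\alpha<1$, we have $\sum_j\zeta_j^\alpha\le K^{-\alpha}W$.

Every entry of $\zeta$ outside the $r$ largest is thus at most $K^{-1}(W/r)^{1/\alpha}$. Consequently,

$$\operatorname{tail}_r(\zeta)\le\big(K^{-1}(W/r)^{1/\alpha}\big)^{1-\alpha}K^{-\alpha}W=\frac rK\Big(\frac Wr\Big)^{1/\alpha}\le41e^{-1/\alpha}=\frac\epsilon4 .$$

The deleted members carry mass at most $p/K\le\epsilon/48$. The function $R_S$ is $1$-Lipschitz in $\ell_1$. So by Lemma 2, thresholding raises it by at most $\epsilon/2+\epsilon/24$.

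*Step 4: the penalties are cheap.* Compare the solution of (2) with $K$ copies of a minimizer of $F_S$. This gives

$$F_S(\bar\mu)\le\min F_S+\lambda\ln D+\frac\sigma K\sum_k\max_j\xi_{k,j}.$$

We have $\mathbb E\exp(\frac12\max_j\xi_{k,j})\le2D$. By Markov's inequality, the average of the maxima exceeds $2\Lambda$ with probability at most $(2D)^Ke^{-K\Lambda}=e^{-K}$. Outside that event, $F_S(\bar\mu)-\min F_S\le\epsilon/12+\epsilon/3$.

The errors of Steps 3 and 4 sum to less than $\epsilon$. The failure probability is at most $e^{-p}+e^{-K}\le\delta$. On failure the excess empirical risk is at most $2$, so (5) gives the last claim. ∎

### C. Proof of Theorem 8

The assumptions on $s$ imply that, with $p=\lceil\ln(1/\epsilon)\rceil$,

$$K\ge\frac{\max\{H,p\}}{\epsilon},\qquad \frac{2KL}n\le\epsilon,\qquad e^{-\epsilon n_1/3}\le\epsilon,\qquad \frac{2\epsilon b}{\ln n}\ge4L^2 .$$

In particular, $M$ is positive and $M\ge c\sqrt{\epsilon n/(KL\ln n)}$. The output lies in $B$ and has at most $16K+1\le s$ nonzero entries.

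*Stability.* An example outside $S_1$ moves at most one phase, by at most $1/M$. By Lemmas 2 and 5(ii), the output moves by at most $20L/(KM)$. This is the first term of $\beta$.

Now change an example in $S_1$. The fitting step is program (2) with one member, no tilt and $\lambda=\epsilon/L$. By (7), (10) and Lemmas 2 and 5(iii), the vector $\hat w$ moves by at most

$$10L^2\cdot\frac{3\sqrt H}{\lambda^{3/2}n_1}.$$

If $\psi>0$ on both samples, they have the same most common example, since its frequency exceeds $3/5$. They then have the same $w^\circ$. If $\psi=0$ on one sample, its $w^\circ$ is irrelevant and may be taken equal to the other. In both cases the last step adds at most $2|\psi-\psi'|\le1/(\epsilon n_1)$. This gives the second term.

*Accuracy with uniform phases.* Condition on $S_1$, and let $\mathcal E(w)=R_{S_1}(w)-\min_BR_{S_1}$. This function is convex and takes values in $[0,2]$ on $B$. The fit satisfies $\mathcal E(A\mu)\le(\epsilon/L)\ln D\le\epsilon$.

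Suppose first that the phases are independent and uniform on the grid. By Lemma 5(i), each prediction of $A\bar\nu$ is unbiased for that of $A\mu$, and it has variance at most $1/K$. Smoothness of the loss then costs at most $H/(2K)\le\epsilon/2$.

Apply Lemma 4 to the independent support sizes of the $K$ trees, with $a=e$. Since $e^2<8$,

$$\mathbb E\operatorname{tail}_{8K}(\bar\nu)\le p/K+e^{-p}\le2\epsilon .$$

By Lemma 2, $\mathbb E\,\mathcal E(\hat w)\le\epsilon+\epsilon/2+4\epsilon\le6\epsilon$.

*Accuracy with the actual phases.* Whenever $\psi>0$, we have $\mathcal E(w^\circ)\le8\epsilon$, because $w^\circ$ is optimal on all but a $4\epsilon$ fraction of $S_1$. Let $a_P$ be the largest mass of an atom of $P$, or $0$ if there is none.

Suppose that $a_P>1-\epsilon$. Chernoff's bound gives $\mathbb P\{\psi<1\}\le e^{-\epsilon n_1/3}\le\epsilon$. The expected value of $\mathcal E$ at the output is then at most $10\epsilon$.

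Suppose instead that $a_P\le1-\epsilon$. Two independent examples coincide with probability at most $a_P$. So the comparison bits are i.i.d. Bernoulli$(\kappa)$ with $\epsilon/2\le\kappa\le1/2$, and they are independent of $S_1$. For $1\le|j|\le M/2$,

$$\big|1-\kappa+\kappa e^{2\pi\mathrm ij/M}\big|^b=\big(1-4\kappa(1-\kappa)\sin^2(\pi j/M)\big)^{b/2}\le e^{-4\kappa bj^2/M^2}\le n^{-j^2}.$$

By Fourier inversion on $\mathbb Z_M$, each phase is within total variation $\sum_{j\ge1}n^{-j^2}\le2/n$ of uniform. The phases are independent, so jointly they are within $2KL/n\le\epsilon$ of uniform. Hence $\mathbb E[\mathcal E(\hat w)\mid S_1]\le8\epsilon$. By convexity, the output obeys the same bound.

In both cases, applying (5) to $S_1$ completes the proof. ∎

### D. Proof of Proposition 9

Let $q=64\epsilon$, and let $x^0$ be the first unit vector. Let $P_\pm$ put mass $q$ on $(x^0,\pm1)$ and the rest on $(0,0)$. Both laws have optimal risk zero.

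Accuracy forces $\mathbb Eh_S(x^0)\ge3/4$ under $P_+$ and $\mathbb Eh_S(x^0)\le-3/4$ under $P_-$. The two samples can be coupled to differ in $qn$ positions on average. Using the same seed for both gives $\beta qn\ge3/2$.

For the second claim, let the first $2s$ features be independent uniform signs, let the others vanish, and let $y$ be the mean of those signs. The optimal risk is zero. Given any $s$ features, $y$ has conditional variance at least $1/(4s)$. So every $s$-sparse predictor has risk at least $1/(16s)$. ∎

### E. Proof of Theorem 10

Fix $m\le d$ and $q\in(0,1]$. For $t\in\mathcal T$ and $\tau\in(0,1]$, let $V_\tau=\{i\le m:t_i\ge\tau\}$, and let $\mathbf 1_{V_\tau}\in\mathbb R^d$ be its indicator vector.

Define a law $P_t$ as follows. With probability $1-q$ the example is $(0,0)$. Otherwise it is $(y\mathbf 1_{V_U},y)$, where $y$ is a uniform sign and $U$ is independent and uniform on $(0,1]$. A feature with $t_i=1$ predicts perfectly, so the optimal risk is zero.

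All the laws $P_t$ live on one finite set, and their probabilities are continuous in $t$. Hence the expectation $\mathbb E_t$ of any function of the sample is continuous in $t$.

**Part (i).** Take $m=4s$. We first show that every deterministic, $s$-sparse, $\beta$-stable linear learner satisfies the implication

$$\mathbb E_t\langle w_S,t\rangle\ge\tfrac12\ \text{ for all }t\in\mathcal T\quad\Longrightarrow\quad32\,sqn\beta^2\ge1. \tag{11}$$

Let $f_i=(w_{S,i})_+$ and $v_i(t)=t_i\mathbb E_tf_i$ for $i\le m$. The hypothesis gives $\sum_iv_i(t)\ge1/2$. By Lemma 6 there is a $t$ at which all the $v_i$ are equal. At this $t$, every $i\le m$ has $\mathbb E_tf_i\ge1/(2m)$.

Sparsity gives $\sum_i\mathbb P_t\{f_i>0\}\le m/4$. So at least $m/2$ indices satisfy $\mathbb P_t\{f_i>0\}\le1/2$. For each of them, Cauchy–Schwarz gives $\mathbb E_tf_i^2\ge2(\mathbb E_tf_i)^2$, and hence $\operatorname{Var}_tf_i\ge1/(4m^2)$.

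A redrawn example differs from the original with probability at most $2q$. The Efron–Stein inequality therefore gives

$$\frac1{8m}\le\sum_{i\le m}\operatorname{Var}_tf_i\le\frac12\sum_{j=1}^n\mathbb E_t\|w_S-w_{S^j}\|_2^2\le nq\beta^2 ,$$

which proves (11).

Now take $q=64\epsilon$. By Jensen's inequality, $R_{P_t}(w)\ge\frac q4(1-\langle w,t\rangle)^2$. Accuracy thus gives $\mathbb E_t\langle w_S,t\rangle\ge3/4$ for every $t$. By (11), $\beta^2\ge1/(2048\,\epsilon sn)$.

**Part (ii).** Take $m=3s^2$ and $q=64\epsilon$. Clipping the predictions to $[-1,1]$ preserves all hypotheses, so assume that they lie in this interval. Let $J_S$ be a set of at most $s$ features that determines $h_S$. Suppose, for a contradiction, that $sqn\beta^2$ is below a sufficiently small constant.

*Step 1: the mean predictor separates two points.* Fix $t$ and put $\bar h=\mathbb E_th_S$. Accuracy gives $\mathbb E[y\,\bar h(y\mathbf 1_{V_U})]\ge3/4$, that is,

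$$\mathbb E_U\big[\bar h(\mathbf 1_{V_U})-\bar h(-\mathbf 1_{V_U})\big]\ge\tfrac32 .$$

The integrand is at most $2$. So some $V=V_\tau$ with $\tau\ge1/2$ satisfies

$$\bar h(\mathbf 1_V)-\bar h(-\mathbf 1_V)\ge1. \tag{12}$$

*Step 2: concentration on a test set.* Choose a set $\mathcal X$ of vectors with signs on $V$ and zeros elsewhere. We require that it contain $\pm\mathbf 1_V$ and show every sign pattern on every set of at most $2s$ coordinates of $V$. It suffices to cover at most $(2m)^{2s}$ patterns, and $N$ random vectors miss a given one with probability at most $\exp(-N4^{-s})$. Hence we can take $\ln|\mathcal X|\le Cs$.

For a fixed $x$, the Doob martingale of $h_S(x)$ has increments bounded by $\beta$. Each increment has conditional variance at most $q\beta^2$, because the revealed example equals $(0,0)$ with probability $1-q$. Proposition 9 gives $\beta\le qn\beta^2$. Freedman's inequality therefore yields

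$$\mathbb P_t\{|h_S(x)-\bar h(x)|\ge\tfrac14\}\le2\exp\big(-1/(35qn\beta^2)\big).$$

Call $S$ *good* if $|h_S-\bar h|<1/4$ throughout $\mathcal X$. By a union bound and our supposition, $S$ is good with probability at least $3/4$.

*Step 3: two good samples share a feature in $V$.* Suppose that $S$ and $S'$ are good and that $J_S\cap J_{S'}\cap V$ is empty. Some $x\in\mathcal X$ equals $+1$ on $J_S\cap V$ and $-1$ on $J_{S'}\cap V$. Then $h_S(x)=h_S(\mathbf 1_V)$ and $h_{S'}(x)=h_{S'}(-\mathbf 1_V)$. Hence

$$\bar h(\mathbf 1_V)<h_S(x)+\tfrac14<\bar h(x)+\tfrac12<h_{S'}(x)+\tfrac34<\bar h(-\mathbf 1_V)+1,$$

which contradicts (12).

*Step 4: equalization.* Let $v_i(t)=\min\{1,2t_i\}\,\mathbb P_t\{i\in J_S\}$. For independent samples $S$ and $S'$, Steps 2 and 3 give

$$\sum_iv_i(t)^2\ge\mathbb E_t|J_S\cap J_{S'}\cap V|\ge\tfrac12\qquad\text{for every }t\in\mathcal T.$$

Also $\sum_iv_i(t)\le s$. At the point supplied by Lemma 6, every $v_i$ is at most $s/m$. There $\sum_iv_i^2\le s^2/m=1/3$, a contradiction. ∎

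### F. Proof of Proposition 11

Use the laws $P_t$ with $q=1$ and $m=4s$. Fix the seed, and let $G(t)=\mathbb E_t\langle w_S,t\rangle$. By (11), $G(t)<1/2$ for some $t$.

Let $N=\lceil4(1+\beta nm)\rceil$. Round the coordinates of $t$ down to multiples of $1/N$, obtaining $t'\in\mathcal T$. When they use the same $U$ and $y$, examples from $P_t$ and $P_{t'}$ differ with probability at most $m/N$. Hence

$$|G(t)-G(t')|\le(\beta nm+1)/N\le1/4 .$$

So $G(t')<3/4$, and the expected risk under $P_{t'}$ is at least $1/64$. The risk never exceeds $1$, so it is at least $1/128$ with probability at least $1/128$.

Every seed has such a grid point. There are at most $(N+1)^m\le(16sn\beta+6)^{4s}$ grid points. One of them therefore serves for a set of seeds of probability at least $(16sn\beta+6)^{-4s}$. ∎

## VI. Conclusion and Future Work

We have quantified the conflict between sparsity and uniform stability. At fixed accuracy, a deterministic learner with $s\le d/4$ features has stability at best $1/\sqrt{sn}+1/n$, and this is attained up to logarithms. With a seed the two requirements can be met together at their separate optimal rates, again up to logarithms.

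Three questions remain open. The logarithmic factors have not been matched. For $s>\epsilon^2n$, our deterministic bounds differ by a factor of up to $\epsilon^{-1/2}$. Finally, JET is invariant under reordering the sample, but the deterministic variation is not. Theorem 10 applies to order-invariant deterministic learners, and we do not know whether one of them attains it.

## VII. Appendix

### A. Proof of Lemma 2

The entries ranked $r+1$ to $2r$ in magnitude have total mass at most $\operatorname{tail}_r(w)$. So every entry of rank $2r$ or more is at most the threshold, and is set to zero. No entry grows in magnitude.

The $r$ largest entries lose at most $\operatorname{tail}_r(w)$ in total, and so do the others. This proves the first inequality.

The function $\operatorname{tail}_r$ is a distance to a set, so the thresholds for $w$ and $w'$ differ by at most $\|w-w'\|_1/r$. The two outputs can differ only on the union of their supports, which has at most $4r$ coordinates. Summing over these coordinates gives $\|w-w'\|_1+4\|w-w'\|_1$. ∎

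### B. Proof of Lemma 3

Condition on all entries of $\xi$ except the $j$th, and let $\gamma=\max_{l\ne j}z_l-a_j$. The $j$th term is $e^{-2(\gamma-\xi_j)_+}$. If $\gamma\le0$, this equals $1$, and $j$ is the maximizer almost surely. Otherwise its mean is

$$e^{-\gamma}+\int_0^\gamma e^{-2(\gamma-x)}e^{-x}\,dx\le2e^{-\gamma}.$$

In both cases the mean is at most twice the conditional probability that $j$ is the unique maximizer. Take expectations and sum over $j$. ∎

### C. Proof of Lemma 4

After any $p-1$ or fewer indices are removed, the remaining $N_k$ sum to at least $W$. Summing $N_{k_1}\cdots N_{k_p}$ over ordered tuples of distinct indices, last index first, therefore gives at least $W^p$. Hence $\mathbb EW^p\le(aK)^p$, and Markov's inequality applies. ∎

### D. Proof of Lemma 5

For a uniform grid phase, the arc in (4) covers each point of the circle with probability exactly $1/(2L)$. So the fraction (4) has mean $\pi_v$. The levels use independent phases, which gives $\mathbb E\nu=\mu$.

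A node feeds both children only if the arc contains $0$ or $\pi_v$. This has probability at most $1/L$, independently of whether the node is reached. The expected support size is thus at most $(1+1/L)^L\le e$, proving (i).

If every fraction on one level changes by at most $\gamma$, the leaf distribution changes by at most $2\gamma$ in $\ell_1$. The fraction (4) is $2L$-Lipschitz in each of $u_l$ and $\pi_v$. This proves (ii).

For (iii), let $\eta=\|\theta-\theta'\|_\infty$. The log-odds of each $\pi_v$ change by at most $2\eta$, so $\pi_v$ changes by at most $\eta/2$. Each of the $L$ levels then contributes at most $2L\eta$. ∎

### E. Proof of Lemma 6

For $\omega\in\Delta_m$, let $t(\omega)=\omega/\max_i\omega_i$. Let $C_i$ be the closed set of $\omega$ at which $v_i(t(\omega))=\max_jv_j(t(\omega))$.

On the face with vertex set $I$, the coordinates of $v$ outside $I$ vanish, while the maximum is positive. So that face is covered by the sets $C_i$ with $i\in I$. The KKM lemma gives a point common to all the $C_i$. ∎
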